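# Traps for all myopic adjustment processes in three player Kuhn poker with a correlated deal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated play of full street, three player Kuhn poker when the cards are drawn from a known, correlated distribution. An adjustment process is *myopic* if each betting or calling frequency moves only in the direction that is currently profitable. Speeds, step sizes and the order of updates are arbitrary. The class includes replicator equations, gradient ascent and counterfactual regret minimisation (CFR, CFR+ and discounted CFR).

For every pot size $P\geq2$ we construct one game with 29 cards, and an open set of initial frequencies, from which every myopic process and all of its averages stay away from every equilibrium. At all times, Player 3 expects at least one eighth of a bet per hand less than at any equilibrium. With a much larger deck, the nonconvergence holds for all but an arbitrarily small fraction of initial frequencies. So does the loss of profit, in the long run, if the process also has vanishing counterfactual regret. The results do not cover a fairly shuffled deck or the uniform initial strategy.

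## 1 Introduction

In [4], Billingham found the equilibrium solutions of a simplified three player Kuhn poker, and integrated a differential equation in which each frequency responds to its marginal profit. The computed frequencies never settled down, yet the players' profits stayed close to those of an equilibrium. This leaves two questions about equilibrium as a guide to multiplayer poker. Could a better choice of adjustment speeds, perhaps followed by averaging, always produce an equilibrium? If not, does equilibrium at least predict what the players win?

With two players both answers are yes, whatever the distribution of the cards, because CFR provides such a process [19]. CFR is also used with three players, where experiments on its convergence give mixed results [2]. We show that with three players and a correlated deal both answers are no. The game is fixed first, and it then defeats every process that follows the current incentives, even one whose speeds are chosen by a coordinator who knows the equilibria.

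Nonconvergence of particular processes has been known since Shapley [13]. It can occur from almost every initial condition [18], and can give payoffs unlike those at equilibrium [9]. The closest results to ours are those of Hofbauer and Swinkels [8] and Viossat [17, Proposition 3.1]. They treat wide classes of regular differential equations, but choose the game after the equation. Hart and Mas-Colell [7] rule out stable convergence for smooth uncoupled equations, and Milionis et al. [10] give a topological obstruction in a degenerate game. Neither result prevents a suitably steered process from reaching equilibrium. Recent work [1, 3] identifies cycles that attract replicator or regularised learning dynamics. Faces closed under better replies are stable for a whole class of dynamics [12], but such a face always contains an equilibrium. We need a set with interior that no myopic process can leave, and whose convex hull contains no equilibrium.

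The construction uses three older ideas. Frequencies can act as logic gates [6]. A circuit can work at arbitrary speeds if its components wait for each other to finish switching [11]. Finally, an indifferent poker player can move profit between her opponents [4, 15].

Section 2 gives the rules and states the results. We build the deck in Section 3, study its equilibrium solutions in Section 4, and analyse repeated play in Section 5.

## 2 Three player Kuhn poker with a correlated deal

### 2.1 The rules

A *deal* is an ordered triple of cards, held by Players 1, 2 and 3. The dealer has a finite, publicly known list of deals with positive weights, and chooses one with probability proportional to its weight. Each player sees only her own card.

The betting is the usual full street, with no restrictions on any card. The pot contains $P\geq2$ units. Starting with Player 1, the players in turn check or bet one unit. After a bet, the other two call or fold in cyclic order. The highest unfolded card takes the pot and the bets. We ignore the antes, which only shift profits by constants, so every payoff lies in $[-1,P+2]$.

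For each card $h$ that she can hold, a player has four frequencies:

- $b(h)$, for betting;
- $c(h)$, for calling immediately after a bet;
- $d(h)$, for calling after a bet and a fold;
- $o(h)$, for calling after a bet and a call.

A *profile* $x=(x_v)$ lists all of these frequencies, and is a point of a unit cube. Player $i$'s expected profit per hand is $E_i(x)$. Equilibrium always means exact Nash equilibrium.

The *advantage* $g_v(x)$ of a frequency is its counterfactual gain. For each deal that gives the player the relevant card, multiply together the weight of the deal, the probability that the opponents' actions lead to the decision, and the expected gain from betting rather than checking, or calling rather than folding. Then sum over these deals. All later play follows $x$.

The derivative $\partial E_i/\partial x_v$ is $g_v$ divided by the total weight, with an extra factor $1-b(h)$ if the decision follows the player's own check. A decision is *reachable* if, in some deal, the opponents' actions lead to it with positive probability.

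### 2.2 Myopic adjustment

A sequence of profiles $x(t)$ is *myopic* if, for every $v$ and $t$,

$$
x_v(t+1)>x_v(t)\implies g_v(x(t))>0,\qquad
x_v(t+1)<x_v(t)\implies g_v(x(t))<0. \tag{1}
$$

Any number of frequencies may move at once, by any amount. An absolutely continuous path is myopic if the sign of $dx_v/dt$ obeys the same conditions for almost every $t$. This is the idea of myopic adjustment in [14], applied to each decision separately.

A process has *no regret* if, for every $v$, the time averages of $-x_vg_v$ and $(1-x_v)g_v$ have upper limits at most zero. This is vanishing counterfactual regret at each decision.

The model of [4],

$$
\frac{dx_v}{dt}=\kappa_vx_v(1-x_v)\frac{\partial E_i}{\partial x_v}, \tag{2}
$$

is myopic for any nonnegative rates $\kappa_v$, even if they depend on time and on the history of play. Projected gradient ascent and exponential weights at each decision are myopic for any step sizes.

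CFR stores two numbers $R_1,R_0$ at each decision, initially zero. It adds $(1-x_v)g_v$ to $R_1$ and $-x_vg_v$ to $R_0$, and sets $x_v=R_1^+/(R_1^++R_0^+)$. To allow any initial profile, we leave $x_v$ unchanged when the denominator vanishes. If $g_v\geq0$, then $R_1^+$ cannot fall and $R_0^+$ cannot rise, so $x_v$ cannot fall. The case $g_v\leq0$ is symmetrical, and so CFR is myopic.

Truncating negative regrets, or rescaling the positive and negative regrets, does not alter the ratio. Hence CFR+ [16] and linear and discounted CFR [5] are also myopic, with simultaneous or alternating updates. Simultaneous CFR has no regret [19].

### 2.3 The results

**Theorem 1.** *For every $P\geq2$ there are a weighted list of deals from a deck of 29 cards, a card $J^1$ of Player 3, and a set $U_0$ of profiles with nonempty interior, with the following properties.*

*(i) Every equilibrium has $b(J^1)=0$.*

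*(ii) Every myopic process that starts in $U_0$ satisfies, at all times and for every equilibrium $\hat x$,*

$$
b(J^1)\geq\tfrac12,\qquad E_2(x(t))\geq E_2(\hat x)+\tfrac18,\qquad E_3(x(t))\leq E_3(\hat x)-\tfrac18 .
$$

**Theorem 2.** *For every $P\geq2$ and $\varepsilon>0$ there are a finite weighted list of deals, cards $J^1,\dots,J^n$ of Player 3, and a set $U$ of profiles of volume at least $1-\varepsilon$, with the following properties.*

*(i) Every equilibrium has $b(J^r)=0$ for all $r$.*

*(ii) For every myopic process that starts in $U$, there is an $r$ such that $b(J^r)\geq\frac12$ at all times.*

*(iii) If the process also has no regret, every limit point $\bar E$ of its time-averaged expected profits satisfies $\bar E_2\geq E_2(\hat x)+\frac18$ and $\bar E_3\leq E_3(\hat x)-\frac18$ for every equilibrium $\hat x$.*

Averaging cannot restore convergence. However its past values are weighted, the average of $b(J^r)$ is at least $\frac12$. The set $\{\sum_rb(J^r)\geq\frac12\}$ is compact and contains no equilibrium. The largest gain from a unilateral deviation is therefore bounded below on this set by a positive constant that depends only on the game.

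For comparison with the gap of $\frac18$, Player 3's entire equilibrium profit in the game of [4] is at most $\frac5{96}$ when $P=3$.

## 3 The deck

### 3.1 Packs

We use eight ranks,

$$
B<D<F<C<J<Q<K<A.
$$

Cards of the same rank can be told apart, but are never dealt together. The deck is divided into *packs*. A pack contains one card of each of the ranks $B,D,F,C,A$, together with $n_Q$ queens, where $1\leq n_Q\leq5$, at most four kings, and possibly some jacks.

Player 1 receives $F$, $C$, a queen or the ace. Player 2 receives $D$, a king or the ace. Player 3 receives $B$, a jack or the ace. We write $A_i$ for the ace when Player $i$ holds it.

Every pack has the *fixed deals* of Table 1, where $Q$ and $K$ range over its queens and kings. The constant $\gamma>0$ is small and depends only on $P$. Constants implied by $O(\cdot)$ also depend only on $P$.

| Deal | Weight of each deal |
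|---|---|
| $(F,D,A)$ | $5(P+1)$ |
| $(F,D,B)$ | $3$ |
| $(Q,D,B)$ | $1/n_Q$ |
| $(Q,A,B)$ | $(P+1)/n_Q$ |
| $(C,D,B)$, $(C,D,A)$ | $\gamma$ |
| $(C,A,B)$, $(A,D,B)$, $(C,K,B)$ | $\gamma^2$ |
| $(C,K,A)$ | $(P+2)\gamma^2$ |

*Table 1: The fixed deals of a pack.*

A pack also has *extra deals*, of the kinds in Table 2, with total weight at most $\gamma^3$. If a deal is listed twice, its weights are added. An extra deal may borrow a jack from another pack. Otherwise, cards from different packs are never dealt together. We may multiply all the weights of a pack by a common positive factor.

We call the following actions *blunders*: folding the ace, calling with $B$, and calling with $D$ after Player 1 has bet or called. At such a decision, the advantage is zero if the decision is unreachable, and points strictly away from the blunder otherwise.

A pack is *settled* if no reachable blunder has positive frequency and

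$$
\begin{gathered}
b(h)=0\quad\text{for every card }h\text{ of Players 1 and 2},\\
b(B)=b(A_3)=1,\qquad c(F)=d(D)=0,\qquad c(C)=1.
\end{gathered} \tag{3}
$$

The frequencies $j=b(J)$, $q=c(Q)$ and $k=o(K)$, one for each jack, queen and king, are called *free*.

In a settled pack the fixed deals contribute zero to every free advantage. For a queen, the contributions of $(Q,D,B)$ and $(Q,A,B)$ cancel. For a king, those of $(C,K,B)$ and $(C,K,A)$ cancel. The contributions of the extra deals follow directly from the rules and are shown in Table 2. Every response by an ace or by $D$ that matters in this table is reachable through a fixed deal in which $B$ bets, so no blunder affects the entries.

| Deal | Advantage of $j$ | Advantage of $q$ | Advantage of $k$ |
|---|---|---|---|
| $(Q,D,J)$ | $P-(P+1)q$ | $(P+1)j$ | |
| $(Q,A,J)$ | $-1$ | $-j$ | |
| $(C,K,J)$ | $P+1-(P+2)k$ | | $(P+2)j$ |
| $(A,K,J)$ | $-1$ | | $-j$ |
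| $(Q,K,B)$ | | $P+1-(P+2)k$ | $(P+2)q$ |
| $(Q,K,A)$ | | $-1$ | $-q$ |
| $(C,D,J)$ | $1$ | | |
| $(A,D,J)$ | $-1$ | | |
| $(Q,D,B)$ | | $P+1$ | |
| $(Q,D,A)$ | | $-1$ | |
| $(C,K,B)$ | | | $P+2$ |
| $(C,K,A)$ | | | $-1$ |

*Table 2: Contributions of the extra deals, per unit weight, in a settled pack.*

**Lemma 1.** *Assign to each free frequency of a pack an affine function of the free frequencies of the other two ranks. For two cards of different ranks, let $\alpha$ be the coefficient of the higher card's frequency in the lower card's function, and let $\beta$ be the reverse coefficient. Suppose that $\alpha\leq0$ and $\alpha+\beta\leq0$ for every pair. Then extra deals can be chosen whose contributions, whenever the pack is settled, are a common positive multiple of the assigned functions.*

*Proof.* The first six rows of Table 2 give two deals for each pair. Give the first the weight $-\alpha/(P+1)$ for a jack and a queen, and $-\alpha/(P+2)$ otherwise. Give the second the weight $-\alpha-\beta$. This produces the required coefficients. The last six rows correct each constant term separately, in either direction. Finally, omit deals of weight zero and scale the rest so that their total weight is at most $\gamma^3$. ∎

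### 3.2 A ring of frequencies

Consider eighteen variables in $[0,1]$. There is a *stage* $(y_i,z_i)$ for each $i$ modulo 8, and one further stage $(y_*,z_*)$. Put $s_i=y_i+z_i$. We want the variables to respond to the *drives*

$$
\begin{aligned}
Y_i&=100z_i+s_{i-1}-\tfrac74-10^4(s_{i+3}+z_{i+4}),&\qquad Z_i&=y_i-\tfrac14,\\
Y_*&=\sum_{i=0}^7z_i-\tfrac14,& Z_*&=y_*-\tfrac14 .
\end{aligned} \tag{4}
$$

The two variables of a stage hold each other up. A stage that is off can switch on only when both variables of its predecessor are high and an older stage has finished switching off. Stage $*$ reports whether any activity remains.

A *ring pack* has nine jacks, five queens and four kings. The jacks carry the $z$ variables. The queens carry $y_0,y_2,y_4,y_6,y_*$, and the kings carry $y_1,y_3,y_5,y_7$.

Each variable has a sign. It equals the free frequency of its card if the sign is $+$, and one minus that frequency if the sign is $-$. The signs of the $y$ variables are

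$$
(t_0,\dots,t_7)=(+,-,+,+,-,+,-,-),\qquad t_*=-,
$$

and each $z$ variable has the opposite sign to the $y$ variable of its stage. In particular, $z_*$ is the betting frequency of a jack.

Multiply each drive by the sign of its variable, and express it in terms of the free frequencies. Then $\alpha\leq0$ for every pair. Indeed, a jack depends only on the other card of its stage, which has the opposite sign. The queen of an even stage $i$ depends on two kings, through $+y_{i-1}$ and $-10^4y_{i+3}$, and

$$
t_it_{i-1}=-1,\qquad t_it_{i+3}=1\qquad(i=0,2,4,6).
$$

Next multiply the functions of the jacks, queens and kings by $1$, $\rho$ and $\rho^2$ respectively, where $\rho=10^{-7}$. Replace each resulting $\alpha$ by $\alpha-|\beta|$, so that Lemma 1 applies. The coefficients with which any one variable appears in (4) have absolute values summing to at most $20102$. Relative to its own scale, each function has therefore changed by at most $20102\rho<\frac1{100}$.

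This defines the extra deals of a ring pack. The *normalised advantage* of a variable is the advantage of its free frequency, multiplied by its sign and divided by all the positive scale factors applied to it.

### 3.3 The complete deck

Fix $n\geq1$. Take $n$ identical ring packs and multiply all their weights by $\sigma>0$. Let $J^r$ be the jack that carries $z_*$ in the $r$th pack.

Add a *main pack* with one queen, no kings and no jacks of its own. Its extra deals are $(Q,D,J^r)$ with weight $\tau/(P+1)$ for each $r$, and $(Q,D,A)$ with weight $\tau/4$. From now on, $q$ denotes the calling frequency of this queen. When the main pack is settled, the advantage of $q$ is

$$
\tau\Big(\sum_{r=1}^nb(J^r)-\tfrac14\Big). \tag{5}
$$

The first four deals in Table 1 have total weight $6P+10$. In a settled main pack they give Player 1 a weighted payoff of zero, and Player 2 a weighted payoff of $(P+1)(P+1+q)$. Define

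$$
e_2(q)=\frac{(P+1)(P+1+q)}{6P+10},\qquad e_3(q)=P-e_2(q).
$$

Choose $\gamma$, and then $\sigma$, small enough that

$$
|E_i-e_i(q)|\leq\tfrac1{500}\quad(i=2,3)\quad\text{whenever the main pack is settled.} \tag{6}
$$

For every $P\geq2$,

$$
e_2(1)-e_2(0)=e_3(0)-e_3(1)=\frac{P+1}{6P+10}\geq\frac3{22}>\frac18+\frac3{500}. \tag{7}
$$

The deal that borrows $J^r$ changes its advantage by at most $2\tau$, at any profile. Choose $\tau$ last, so small that this is at most $\frac1{100}$ after normalisation, and that the extra deals of the main pack have total weight at most $\gamma^3$. Then

$$
\text{in a settled ring pack, each normalised advantage is within }\tfrac1{50}\text{ of its drive.} \tag{8}
$$

The deck has $23n+6$ cards, which is 29 when $n=1$.

## 4 Equilibrium solutions

We treat equilibria and long run averages together. Call a probability distribution $\mu$ on profiles *regret-free* if

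$$
\int x_vg_v\,d\mu\geq0\geq\int(1-x_v)g_v\,d\mu\qquad\text{for every }v. \tag{9}
$$

If $g_v<0$ at almost every profile with $x_v>0$, then (9) forces $x_v=0$ almost surely. Likewise, if $g_v>0$ at almost every profile with $x_v<1$, then $x_v=1$ almost surely.

**Lemma 2.** *If $\gamma$ is small enough, then under any regret-free distribution every pack is almost surely settled.*

*Proof.* All statements below hold almost surely. Only the deals of one pack are involved, so we ignore its common scale factor.

The advantage at a blunder has constant sign, so (9) shows that no reachable blunder is made. In particular, if $b(h)>0$, we may calculate the payoff from betting with $h$ on the assumption that no blunder follows. The advantage of $b(A_3)$ is never negative, so $b(A_3)=1$ whenever that bet would be called with positive probability.

*Step 1: the card $F$.* Write $b,c,o$ for its frequencies. Let $\Pi$ be its weighted payoff from betting, and $\Pi_0$ that from checking with $c=o=0$. Its actual payoff from checking is $\Pi_0+cg_c+og_o$, so

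$$
bg_b+cg_c+og_o=b(\Pi-\Pi_0)+(1-b)(cg_c+og_o). \tag{10}
$$

By (9), the left side has nonnegative integral.

We have $\Pi_0\geq0$, since the only remaining call is against $D$ alone. If $b>0$, then $\Pi=3P-5(P+1)<0$. If $b<1$, then $g_o\leq0$, because $B$ does not call a bet made by $D$.

If $b(D)=1$, then $g_c=0$. If instead $b(D)<1$, $b<1$ and $c>0$, a bet by $A_3$ would be called. In that case $b(A_3)=1$ and

$$
g_c\leq(1-b(D))\{3(P+2)-5(P+1)\}<0.
$$

The right side of (10) is therefore nonpositive, and it must vanish. This gives $b(F)=0$ and $c(F)(1-b(D))=0$.

*Step 2: the card $D$.* Use (10) for $D$, with $d$ in place of $c$. Here $\Pi_0=0$ and $g_o\leq0$. Since $F$ checks, $b(D)>0$ implies

$$
\Pi\leq4P-5(P+1)+O(\gamma)<0.
$$

If $b(D)<1$, then $c(F)=0$. If also $d(D)>0$, then $b(A_3)=1$ and

$$
g_d\leq4(P+1)-5(P+1)+O(\gamma)<0.
$$

As before, the right side of (10) must vanish. Hence $b(D)=d(D)=c(F)=0$.

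*Step 3: the remaining frequencies.* We fix these in the following order. Each upper bound is calculated at a profile where the frequency concerned is positive.

1. The advantage of $b(B)$ is at least $3P-(P+2)-O(\gamma)>0$. The bluff wins $P$ in $(F,D,B)$ and loses at most one unit elsewhere. So $b(B)=1$.

2. The advantage of $c(C)$ is at least $(P+1)\gamma-\gamma-O(\gamma^2)>0$. So $c(C)=1$.

3. In $(C,D,B)$, betting with $C$ wins $P$, while checking wins at least $P+1$. In $(C,D,A)$, betting is no better than checking. The advantage is at most $-\gamma+O(\gamma^2)$, so $b(C)=0$.

4. The deal $(C,D,A)$ now gives $b(A_3)$ an advantage of at least $\gamma$. So $b(A_3)=1$.

5. In its fixed deals, betting with $A_2$ wins at most $P+1$. Checking wins $P+2$ in $(C,A,B)$ and at least $P+1$ in $(Q,A,B)$. The advantage is at most $-\gamma^2+O(\gamma^3)$, so $b(A_2)=0$.

6. In $(A,D,B)$, betting with $A_1$ wins $P$ and checking wins $P+1$. The advantage is at most $-\gamma^2+O(\gamma^3)$, so $b(A_1)=0$.

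7. Over its fixed deals, a king receives zero by checking and at most $(P+1)\gamma^2-(P+2)\gamma^2$ by betting. The advantage is at most $-\gamma^2+O(\gamma^3)$, so $b(K)=0$.

8. Over its fixed deals, a queen receives zero by checking and $\{P-(P+1)\}/n_Q$ by betting. The advantage is at most $-1/n_Q+O(\gamma^3)$, so $b(Q)=0$.

This establishes (3). ∎

**Lemma 3.** *At every equilibrium, $b(J^r)=0$ for all $r$, and $|E_i-e_i(0)|\leq\frac1{500}$ for $i=2,3$.*

*Proof.* For each card that always bets, replace the calling frequencies that would follow its own check by optimal ones. This changes no profit and no betting frequency. Every frequency is now optimal for its advantage, since otherwise its owner would have had a profitable deviation. The point mass at this profile is regret-free, so Lemma 2 shows that every pack is settled.

Consider a ring pack. By (8), a variable equals one if its drive exceeds $\frac1{20}$, and equals zero if its drive is below $-\frac1{20}$. It follows that

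$$
z_i>0\implies y_i\geq\tfrac15. \tag{11}
$$

If $s_i>0$, then $y_i>0$, so $Y_i\geq-\frac1{20}$. Since $100z_i+s_{i-1}\leq102$, this gives

$$
s_i>0\implies s_{i+3}+z_{i+4}<\tfrac1{50}. \tag{12}
$$

Call stage $i$ *live* if $z_i>\frac1{50}$, and suppose that stage $i$ is live. Applying (12) to $i+4$ and $i+5$ shows that

$$
s_{i+4}=s_{i+5}=0. \tag{13}
$$

Applying (12) to $i$, and then (11), shows that $z_{i+3}=0$. There are two cases.

- If $y_{i+3}>0$, then $Y_{i+3}\geq-\frac1{20}$ forces $s_{i+2}\geq1.7$. So stage $i+2$ is live.
- If $y_{i+3}=0$, then $Y_i>\frac14$, so $y_i=z_i=1$. By (13), $Y_{i+1}\geq\frac14$, so $y_{i+1}=z_{i+1}=1$ and stage $i+1$ is live.

Thus every live stage has another live stage one or two places ahead of it. Starting from $i$, such steps must land on $i+4$ or $i+5$, which contradicts (13).

No stage is live, and so $Y_*\leq\frac8{50}-\frac14<-\frac1{20}$. Hence $y_*=0$ and $z_*=0$, which says that $b(J^r)=0$. Now (5) gives $q=0$, and (6) gives the profits. ∎

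This proves part (i) of both theorems.

## 5 Repeated play

### 5.1 The trap

Call a set of profiles a *trap* if no myopic process, discrete or continuous, can leave it. For a given pack, let $N(\eta)$ be the set of profiles in which every frequency in (3) is within $\eta$ of its stated value and every blunder in that pack has frequency at most $\eta$.

**Lemma 4.** *For each pack, $N(\eta)$ is a trap for all sufficiently small $\eta>0$.*

*Proof.* On $N(0)$, the advantage of every frequency in (3) points strictly towards its stated value. For $b(F)$ and $c(F)$ the advantages are $-2P-5$ and $-2(P+1)$. For $b(D)$ and $d(D)$ they are at most $-(P+1)+O(\gamma)$. For the others, the bounds in Step 3 of Lemma 2 apply, since no blunder is made anywhere in the pack.

By compactness, these signs persist on $N(2\eta)$ for small $\eta$. There, myopic adjustment can only move these frequencies towards their stated values. It never increases the frequency of a blunder. ∎

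For a ring pack, fix $\eta$ small enough for Lemma 4. Require also that, on $N(\eta)$, the contribution of the pack's own deals to each normalised advantage is within $\frac1{100}$ of its settled formula. This choice does not depend on $n$, $\sigma$ or $\tau$. Adding the two errors that led to (8), we see that on $N(\eta)$ every normalised advantage is within $\frac1{20}$ of its drive, whatever happens in the other packs.

Call a stage *on* if both of its variables are at least $\frac12$, and *off* if both are at most $10^{-3}$. Define the eight boxes

$$
\mathcal B_i=\{\text{stages }i\text{ and }*\text{ are on, and stages }i+2,\ i+3,\ i+4\text{ are off}\}.
$$

**Lemma 5.** *For each ring pack, $T=N(\eta)\cap\bigcup_i\mathcal B_i$ is a trap.*

*Proof.* Say that $\mathcal B_i$ *holds* one of its points if the drive of every variable constrained by $\mathcal B_i$ points into the box and has size at least $\frac1{10}$. We claim that every point of the union is held by some box.

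At any point of $\mathcal B_i$,

$$
Y_i\geq50-\tfrac74-30,\qquad Z_i,\ Y_*,\ Z_*\geq\tfrac14,
$$

$$
Y_{i+3},\ Y_{i+4}\leq0.1+0.002-\tfrac74,\qquad Z_{i+2},\ Z_{i+3},\ Z_{i+4}\leq-0.249.
$$

So $\mathcal B_i$ holds the point unless $Y_{i+2}>-\frac1{10}$. In that case, since $100z_{i+2}\leq\frac1{10}$,

$$
s_{i+1}-10^4s_{i+5}>1.55.
$$

Both variables of stage $i+1$ then exceed $0.55$, and $s_{i+5}<10^{-4}$. The point therefore also lies in $\mathcal B_{i+1}$. The only drive that could prevent $\mathcal B_{i+1}$ from holding it is $Y_{i+3}$, which we have just shown to be less than $-1$. This proves the claim.

Now let $x\in T$, and choose a box that holds $x$. The normalised advantages of its constrained variables have the same signs as their drives. A myopic step from $x$, of any size, can only move these variables further into the box. By Lemma 4, the step also stays in $N(\eta)$.

For a continuous path through $x$, the same signs persist for a short time, during which the path stays in the box and in $N(\eta)$. Since $T$ is closed, the path can never leave it. ∎

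### 5.2 Proof of Theorem 1

Take $n=1$. Let $U_0$ consist of the profiles in $T$ for which the main pack lies in $N(\eta')$ and $q\geq1-\eta'$, where $\eta'>0$ is small. These conditions constrain different frequencies from those that define $T$, so $U_0$ has nonempty interior.

On $T$ we have $b(J^1)=z_*\geq\frac12$. By (5) and continuity, the advantage of $q$ is at least $\tau/8$ on $U_0$ when $\eta'$ is small. Together with Lemmas 4 and 5, this shows that $U_0$ is a trap.

By (6), after reducing $\eta'$ if necessary, $|E_i-e_i(1)|\leq\frac2{500}$ on $U_0$ for $i=2,3$. Lemma 3 and (7) now give the inequalities for the profits. ∎

### 5.3 Proof of Theorem 2

Let $T_r$ be the trap of the $r$th ring pack. It has volume $p>0$, independent of $r$ and $n$. Different $T_r$ constrain disjoint sets of frequencies, so $U=\bigcup_rT_r$ has volume $1-(1-p)^n$. Choose $n$ so that this is at least $1-\varepsilon$. A myopic process that starts in $T_r$ stays there, and has $b(J^r)\geq\frac12$ at all times. This proves (ii).

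Suppose that the process also has no regret, and let $\bar E$ be a limit point of its average profits. Pass to a subsequence along which the empirical distributions of $x(t)$ converge weakly to a distribution $\mu$. Profits and advantages are polynomials in $x$. Hence $\bar E_i=\int E_i\,d\mu$, and $\mu$ is regret-free. It is supported on the closed set $T_r$.

By Lemma 2, the main pack is almost surely settled. By (5), the advantage of $q$ is then at least $\tau/4$, so $q=1$ almost surely. Thus $|\bar E_i-e_i(1)|\leq\frac1{500}$ for $i=2,3$. Lemma 3 and (7) give (iii). ∎

### 5.4 Inexact adjustment

The proofs that these sets are traps use (1) only at blunders and at frequencies whose advantage exceeds some fixed $\delta>0$ in size. Theorem 1 and Theorem 2(ii) therefore still hold if the players follow estimates of their advantages with errors smaller than $\delta$, provided that they never increase the frequency of a blunder.

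The same margin shows that the traps survive sufficiently small changes in the weights of the listed deals. Equilibria of the perturbed game lie close to equilibria of the original, and (7) is strict. The nonconvergence and the profit gap in Theorem 1 therefore survive as well.

## 6 Conclusions

Once the deal may be correlated, three players and a single street of betting are enough to defeat all myopic adjustment at once. No choice of speeds, discounting, update order or averaging helps, because from the initial profiles that we have described there is no myopic path to equilibrium. The agreement between adaptive and equilibrium profits observed in [4] is also not a general feature of three player poker, although our results do not contradict it for the game studied there.

The ring has a meaning outside poker. Give each of its eighteen variables to a separate player with two actions, and pay her the value of her variable times its drive. The ring arguments in Lemmas 3 and 5 then give a single polymatrix game with a trap for all myopic processes whose convex hull contains no equilibrium. This reverses the order of quantifiers in [8, 17], at the cost of more players.

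Our examples have clear limitations. The deals are strongly correlated, their weights cover many orders of magnitude, and the deck in Theorem 2 is very large. The traps do not contain the profile in which every frequency is one half. The lower bound on the gain from a deviation is positive but tiny, and the gap of one eighth of a bet is measured against exact equilibria. We do not know whether such traps exist for a fairly shuffled deck or for independent ranges.
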